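\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Uad}{\mathcal{U}_{\rm ad}}

\begin{document}
\pagestyle{plain}
\title{A short proof of the sharp interface limit for multi-material
inextensible rods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and self-contained proof of the theorem of Dondl, Maione and
Wolff-Vorbeck on the $\Gamma$-convergence of a phase field model for optimizing
the bending and torsional rigidities of a rod. The proof covers every Lipschitz
cross-section and every continuous double well potential, with the Dirichlet
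condition and the exact mass constraint. Recovery sequences are obtained by
averaging an explicit one-parameter family of phase fields. In this way one
application of Fubini's theorem replaces the approximation by smooth sets,
Sard's theorem, the coarea formula and the study of the signed distance function.
\end{abstract}
\maketitle

\section{Introduction}

The response of a composite rod to bending and twisting depends on how its
materials are arranged in the cross-section. Finding the best arrangement is a
design problem in engineering, and it also offers a way to understand the tissue
patterns of plant stems. The relevant quantities are the bending and torsional
rigidities. They were derived from three-dimensional nonlinear elasticity by Mora
and M\"uller \cite{MoraMuller} for homogeneous rods, and by Neukamm
\cite{Neukamm} for non-homogeneous ones.

In 2022, Dondl, Maione and Wolff-Vorbeck \cite{DMW} used these rigidities as
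objectives for a rod made of two materials. If $\varphi$ is the characteristic
function of the part of the cross-section $S$ filled by the stiffer material,
their problem is to minimize
\[
\sigma_1D_{\rm mean}(\varphi)+\sigma_2RM(\varphi)
+\sigma_3\mu_{\rm norm}D_T(\varphi)+\gamma P(\varphi)
\]
with $\int_S\varphi$ prescribed. The first two terms measure the resistance to
bending and the third the resistance to torsion, while $P(\varphi)$ is the
perimeter of $\{\varphi=1\}$, including the part that lies on $\partial S$. They
replace $P$ by a Ginzburg--Landau energy of phase fields vanishing on
$\partial S$. Their main result \cite[Theorem 3.4]{DMW} is that the resulting
functionals $\Gamma$-converge to the one above.

The difficulty of this theorem is the construction of recovery sequences, which
must have the optimal energy, vanish on $\partial S$ and have exactly the
prescribed mass. In \cite{DMW} the construction is taken from Owen, Rubinstein
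and Sternberg \cite{ORS}, from H\"uttl, Knopf and Laux \cite{HKL}, and from
Garcke et al.\ \cite{GHKKL}. It follows the classical scheme of Modica
\cite{Modica} and Sternberg \cite{Sternberg}, with a cut-off as in \cite{BC}. In
that scheme one mollifies $\varphi$ and selects a smooth superlevel set, using
Sard's theorem and the coarea formula. One then composes a one-dimensional
profile with the signed distance from this set. The energy is computed from the
eikonal equation, the coarea formula again, and the convergence of the lengths of
the parallel curves. A different method, due to Poliakovsky \cite{Poliakovsky}
and to Conti and De Lellis \cite{CDL}, obtains upper bounds for singular
perturbation problems by convolution. It needs no smooth sets, but relies on the
fine structure of $BV$ functions.

Here we show that one can pass directly from the mollified function to the phase
field. Given a smooth function $f$ and a profile $q$, we consider
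\begin{equation}\label{eq:ansatz}
\psi_t=q\left(\frac{f-t}{\epsilon\,(|\nabla f|+\delta)}\right)
\end{equation}
for all levels $t$ at once. At a fixed point $x$, the integral \emph{with respect
to $t$} of the energy density of $\psi_t$ is estimated by an affine change of
variables. The result is at most $(c_0+\delta)(|\nabla f(x)|+\delta)$, where
$c_0$ is the cost of an optimal one-dimensional transition. Hence some $\psi_t$
has nearly optimal energy, and we never need to know anything about the level
sets of $f$. The Dirichlet condition is inherited from $f$, and the mass is
corrected once, at the very end.

We have not found this averaging argument (Lemma \ref{lem:average}) in the
literature, but it has predecessors. The quotient $f/|\nabla f|$ is a familiar
first order substitute for the distance from an implicit curve, see e.g.\
\cite{Taubin}. Choosing a good level by a mean value argument is part of the
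classical scheme. Closest in spirit is the work of Ambrosio, Di Marino and Gigli
\cite{ADG}, who select levels of Lipschitz functions, with no regularity of the
level sets, to identify the perimeter with the relaxed Minkowski content. Our
other ingredients are known, and we include their short proofs. The lower bound,
the compactness argument and the type of profile come from Modica and Mortola
\cite{MM,Modica}. For the interior approximation in Lemma \ref{lem:smooth} see
\cite{LS,Schmidt}. Adjusting a volume by small balls is a standard device, see
e.g.\ \cite{Baldo}.

The plan is the following. Section \ref{sec:model} recalls the rigidities. In
Section \ref{sec:opt} we state the two optimization problems, and prove the
$\Gamma$-convergence in Theorem \ref{thm:main} and the convergence of minimizers
in Corollary \ref{cor:min}. No result from the papers cited above is used in the
proofs.

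\section*{Notation}

The following conventions are in force throughout.
\begin{itemize}
\item $S\subset\R^2$ is open, bounded and connected, with Lipschitz boundary. Its
points are written $x=(x_2,x_3)$, and $B_r(y)$ is the open disc with centre $y$
and radius $r$.
\item $\|\cdot\|_p$ is the norm of $L^p(S)$. The set
$X\coloneqq\{\varphi\in L^1(S):0\le\varphi\le1\text{ a.e.}\}$ carries the
distance of $L^1(S)$.
\item For $v\in L^1(S)$, extended by zero to $\R^2$, we set
\[
P(v)\coloneqq|Dv|(\R^2)=\sup\Big\{\int_Sv\operatorname{div}\xi\dd x:
\xi\in C^1_c(\R^2;\R^2),\ |\xi|\le1\Big\}.
\]
As a supremum of continuous functionals, $P$ is lower semicontinuous on $L^1(S)$.
\end{itemize}

\section{The rigidities of a non-homogeneous rod}\label{sec:model}

We take the formulas of \cite{DMW} as definitions. For their derivation by
dimension reduction, which plays no role below, the reader may consult
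\cite[Section 2]{DMW} and \cite{MoraMuller,Neukamm}.

Let $\mu_{\rm norm}$ and $E_{\rm norm}$ be the shear modulus and Young's modulus
of the stiffer material, and let $c>0$ be the relative stiffness of the other
one. A distribution $\varphi\in X$ determines the density
\[
u^\varphi\coloneqq c+(1-c)\varphi\in[\Lambda^{-1},\Lambda],
\qquad\Lambda\coloneqq\max\{c,1/c\}.
\]

\subsection{Bending}
For $i,j\in\{2,3\}$, the centred coordinates and the second moments are
\[
\hat x_i\coloneqq x_i-\frac{\int_Su^\varphi x_i\dd x}{\int_Su^\varphi\dd x},
\qquad M_{ij}\coloneqq\int_Su^\varphi\hat x_i\hat x_j\dd x.
\]
The extremal bending rigidities are $D_{\rm mean}\pm RM$, where
\begin{align*}
D_{\rm mean}(\varphi)&\coloneqq E_{\rm norm}\,\frac{M_{22}+M_{33}}2,\\
RM(\varphi)&\coloneqq E_{\rm norm}\sqrt{\frac{(M_{22}-M_{33})^2}4+M_{23}^2}\,.
\end{align*}

\subsection{Torsion}
Let $\tilde S$ be the bounded open set obtained by filling the holes of $S$, and
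let
\[
\mathcal H\coloneqq\{w\in W^{1,2}_0(\tilde S):
\nabla w=0\text{ a.e.\ in }\tilde S\setminus S\}.
\]
By Poincar\'e's inequality, $\mathcal H$ is a Hilbert space with norm
$\|\nabla w\|_2$, and there is a constant $C_S$ such that
$|2\int_{\tilde S}w\dd x|\le C_S\|\nabla w\|_2$ on $\mathcal H$. So there is a
unique $\Phi^\varphi\in\mathcal H$, Prandtl's stress function, with
\begin{equation}\label{eq:prandtl}
\int_S\frac1{u^\varphi}\nabla\Phi^\varphi\cdot\nabla w\dd x
=2\int_{\tilde S}w\dd x\quad\text{for all }w\in\mathcal H.
\end{equation}
The torsional rigidity is
$D_T(\varphi)\coloneqq2\int_{\tilde S}\Phi^\varphi\dd x$.

\section{Optimization of the rigidities}\label{sec:opt}

We fix weights $\sigma_1,\sigma_2,\sigma_3\in\R$ and $\gamma>0$, and a mass
$m=m_1|S|$ with $m_1\in(0,1)$. The three objectives are collected in
\[
D_r(\varphi)\coloneqq\sigma_1D_{\rm mean}(\varphi)+\sigma_2RM(\varphi)
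+\sigma_3\mu_{\rm norm}D_T(\varphi),\qquad\varphi\in X.
\]
Sections \ref{sub:sharp} and \ref{sub:diffuse} describe the sharp and the diffuse
interface problem, and Section \ref{sub:limit} connects them.

\subsection{The problem with perimeter penalization}\label{sub:sharp}
On the class
\[
\mathcal U\coloneqq\Big\{\varphi\in BV(S;\{0,1\}):\int_S\varphi\dd x=m\Big\}
\]
we consider the functional
\[
\mathcal J_0(\varphi)\coloneqq D_r(\varphi)+\gamma\Big(
\operatorname{Per}(\{\varphi=1\})
+\int_{\partial S}\varphi_{|\partial S}\dd\mathcal H^1\Big),
\]
and we put $\mathcal J_0\coloneqq+\infty$ on $L^1(S)\setminus\mathcal U$. Here
$\operatorname{Per}(\{\varphi=1\})=|D\varphi|(S)$ is the perimeter relative to
$S$, and $\varphi_{|\partial S}$ is the trace.

The trace theorem \cite[Theorem 3.87 and Corollary 3.89]{AFP}, which gives a
meaning to the last term, also states that
$P(v)=|Dv|(S)+\int_{\partial S}|v_{|\partial S}|\dd\mathcal H^1<\infty$ for
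every $v\in BV(S)$. Conversely, $P(v)<\infty$ clearly implies $v\in BV(S)$. In
particular,
\begin{equation}\label{eq:J0}
\mathcal J_0(\varphi)=D_r(\varphi)+\gamma P(\varphi)
\quad\text{for }\varphi\in\mathcal U,
\end{equation}
and traces will not appear again.

\subsection{The phase field problem}\label{sub:diffuse}
Let $F:[0,1]\to[0,\infty)$ be any continuous function that vanishes exactly at
$0$ and $1$, and set
\[
G(p)\coloneqq\int_0^p\sqrt{2F(s)}\dd s,\qquad c_0\coloneqq G(1).
\]
The model case in \cite{DMW} is $F(p)=\frac14p^2(1-p)^2$, for which
$c_0=\sqrt2/12$. The Ginzburg--Landau energy of $\varphi\in W^{1,2}(S;[0,1])$ is
\[
E_\epsilon(\varphi)\coloneqq\int_S\Big(\frac\epsilon2|\nabla\varphi|^2
+\frac1\epsilon F(\varphi)\Big)\dd x,\qquad\epsilon>0.
\]
The admissible phase fields and the functional to be minimized are
\begin{gather*}
\Uad\coloneqq\Big\{\varphi\in W^{1,2}_0(S;[0,1]):\int_S\varphi\dd x=m\Big\},\\
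\mathcal J_\epsilon(\varphi)\coloneqq
\begin{cases}
D_r(\varphi)+\dfrac{\gamma}{c_0}E_\epsilon(\varphi)&\text{if }\varphi\in\Uad,\\
+\infty&\text{if }\varphi\in L^1(S)\setminus\Uad.
\end{cases}
\end{gather*}

All we need to know about the rigidities is contained in the next lemma. It
corresponds to \cite[Lemma 3.2]{DMW}, where weak compactness of the stress
functions is used. The symmetry of \eqref{eq:prandtl} gives a quicker argument.

\begin{lemma}\label{lem:cont}
The functional $D_r$ is bounded and continuous on $X$.
\end{lemma}

\begin{proof}
For every polynomial $p$, the map $\varphi\mapsto\int_Su^\varphi p\dd x$ is
bounded and continuous on $X$. Since $\int_Su^\varphi\dd x\ge|S|/\Lambda$, the
same holds for $M_{ij}$, and hence for $D_{\rm mean}$ and $RM$.

Taking $w=\Phi^\varphi$ in \eqref{eq:prandtl} gives
$\|\nabla\Phi^\varphi\|_2\le\Lambda C_S$, so $D_T$ is bounded. For
$\varphi,\psi\in X$, we test the equation of each stress function with the other
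one and subtract:
\begin{align*}
|D_T(\psi)-D_T(\varphi)|
&=\Big|\int_S\Big(\frac1{u^\varphi}-\frac1{u^\psi}\Big)
\nabla\Phi^\varphi\cdot\nabla\Phi^\psi\dd x\Big|\\
&\le\Lambda C_S\Big\|\Big(\frac1{u^\varphi}-\frac1{u^\psi}\Big)
\nabla\Phi^\varphi\Big\|_2 .
\end{align*}
As $\psi\to\varphi$ in $X$, the factor $1/u^\varphi-1/u^\psi$ is bounded by
$\Lambda$ and tends to zero in measure. The right-hand side therefore tends to
zero by dominated convergence.
\end{proof}

In particular, every $\mathcal J_\epsilon$ has a minimizer
\cite[Theorem 3.3]{DMW}. Indeed, $\Uad$ contains a multiple of any function in
$C_c^\infty(S;[0,1])$ with integral larger than $m$. A minimizing sequence is
bounded in $W^{1,2}_0(S)$, so a subsequence converges weakly in $W^{1,2}_0(S)$
and strongly in $X$ to an element of $\Uad$. Along it the Dirichlet integral is
lower semicontinuous and the other terms converge.

\subsection{Passage to the sharp interface}\label{sub:limit}
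A recovery sequence is built in three steps. We smooth $\varphi$, turn the smooth
function into a phase field, and correct the mass. The first step is a
mollification with kernels shifted towards the interior of $S$.

\begin{lemma}\label{lem:smooth}
For every $\varphi\in\mathcal U$ there are $f_h\in C_c^\infty(S)$ such that, as
$h\to0^+$,
\[
\|f_h-\varphi\|_1\to0\quad\text{and}\quad\limsup\|\nabla f_h\|_1\le P(\varphi).
\]
\end{lemma}

\begin{proof}
Near each boundary point, $S$ is the region on one side of a graph. Hence we can
cover $\overline S$ by finitely many open sets $V_i$ and find vectors $e_i$ such
that $(\overline S\cap V_i)+he_i\subset S$ for all small $h>0$. (One of the sets
is $S$ itself, with $e_i=0$.) Choose nonnegative $\zeta_i\in C_c^\infty(V_i)$
with $\sum_i\zeta_i=1$ in a neighbourhood of $\overline S$.

The compact set $(\overline S\cap\operatorname{supp}\zeta_i)+he_i\subset S$ has
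positive distance from $\partial S$. Let $\rho_{i,h}\ge0$ be a smooth kernel of
integral one, supported in a disc centred at $he_i$ whose radius is smaller than
both this distance and $h$. With $\varphi$ extended by zero,
\[
f_h\coloneqq\sum_i(\zeta_i\varphi)*\rho_{i,h}\in C_c^\infty(S).
\]
The supports of the kernels shrink to the origin, so $g*\rho_{i,h}\to g$ in
$L^1(\R^2)$ for every $g\in L^1(\R^2)$. Thus $f_h\to\varphi$ in $L^1$. Moreover,
\[
\nabla f_h=\sum_i(\zeta_iD\varphi)*\rho_{i,h}
+\sum_i(\varphi\nabla\zeta_i)*\rho_{i,h}.
\]
The first sum has $L^1$ norm at most
$\sum_i\int_{\R^2}\zeta_i\dd|D\varphi|=P(\varphi)$. The second converges in $L^1$
to $\varphi\nabla\sum_i\zeta_i=0$.
\end{proof}

The second step is the heart of the proof.

\begin{lemma}\label{lem:average}
Let $f\in C_c^\infty(S)$ and $\delta\in(0,\frac13)$. For every sufficiently small
$\epsilon>0$ there is $\psi\in W^{1,2}_0(S;[0,1])$ such that $\psi=0$ on
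$\{f\le\delta\}$, $\psi=1$ on $\{f\ge1-\delta\}$, and
\[
E_\epsilon(\psi)\le\frac{c_0+\delta}{1-3\delta}
\int_S\big(|\nabla f|+\delta\big)\dd x.
\]
\end{lemma}

\begin{proof}
The map $p\mapsto\int_0^p(\sqrt{2F(s)}+\delta)^{-1}\dd s$ is a $C^1$
diffeomorphism of $[0,1]$ onto an interval $[0,T]$. Let $q$ be its inverse,
extended by $0$ on $(-\infty,0]$ and by $1$ on $[T,\infty)$. Then $q$ is
Lipschitz and $q'=\sqrt{2F(q)}+\delta$ on $(0,T)$. Setting $q'\coloneqq0$ outside
$(0,T)$, we have
\begin{equation}\label{eq:profile}
F(q)\le\tfrac12(q')^2\ \text{ on }\R,\qquad
\int_\R q'(z)^2\dd z=\int_0^1\big(\sqrt{2F(p)}+\delta\big)\dd p=c_0+\delta.
\end{equation}

The function $a\coloneqq|\nabla f|+\delta$ is Lipschitz and bounded. Let
$\epsilon$ be so small that
\begin{equation}\label{eq:small}
\epsilon T\|a\|_\infty\le\delta\quad\text{and}\quad
\epsilon T\|\nabla a\|_\infty\le\delta.
\end{equation}
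For $t\in(\delta,1-2\delta)$ define the Lipschitz functions
\[
z_t\coloneqq\frac{f-t}{\epsilon a},\qquad\psi_t\coloneqq q(z_t).
\]
Where $f\le\delta$ we have $z_t<0$ and $\psi_t=0$. In particular $\psi_t$ has
compact support in $S$, so $\psi_t\in W^{1,2}_0(S;[0,1])$. Where $f\ge1-\delta$
we have $z_t\ge\delta/(\epsilon a)\ge T$ and $\psi_t=1$.

Differentiating $\epsilon az_t=f-t$ and using \eqref{eq:small}, we find
\[
\epsilon a|\nabla z_t|=|\nabla f-\epsilon z_t\nabla a|\le|\nabla f|+\delta=a
\quad\text{a.e.\ in }\{0<z_t<T\}.
\]
Outside this open set $\psi_t$ takes one of its extreme values $0$ and $1$, so
$\nabla\psi_t=0$ a.e.\ there. Hence $\epsilon|\nabla\psi_t|\le q'(z_t)$ a.e.\ in
$S$, and \eqref{eq:profile} gives
\[
E_\epsilon(\psi_t)\le I(t)\coloneqq\frac1\epsilon\int_Sq'(z_t(x))^2\dd x.
\]

We now integrate in $t$. For fixed $x$, the map $t\mapsto z_t(x)$ is affine with
slope $-1/(\epsilon a(x))$. By Fubini's theorem and \eqref{eq:profile},
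\[
\int_\delta^{1-2\delta}I(t)\dd t
\le\int_Sa(x)\int_\R q'(z)^2\dd z\dd x=(c_0+\delta)\int_Sa\dd x.
\]
It remains to take $\psi=\psi_t$ for a level $t$ at which $I(t)$ does not exceed
its mean value over $(\delta,1-2\delta)$.
\end{proof}

In the third step we insert a small disc of the phase that is lacking.

\begin{lemma}\label{lem:mass}
Let $\varphi\in\mathcal U$ and $\delta>0$. There is $\kappa>0$ with the following
property. If $0<\epsilon\le\kappa$ and $\psi\in W^{1,2}_0(S;[0,1])$ satisfies
$\|\psi-\varphi\|_1\le\kappa$, then there is $\tilde\psi\in\Uad$ with
\[
\|\tilde\psi-\varphi\|_1\le\delta\quad\text{and}\quad
E_\epsilon(\tilde\psi)\le E_\epsilon(\psi)+\delta.
\]
\end{lemma}

\begin{proof}
Since $0<m<|S|$, for $j=0,1$ we can pick a density point $y_j\in S$ of
$\{\varphi=j\}$. Put $C_F\coloneqq\frac12+\max F$. Fix $r>0$ so small that
$\overline{B_{2r}(y_j)}\subset S$ for both $j$, $4\pi C_Fr\le\delta$ and
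$5\pi r^2\le\delta$. Let
\[
\kappa\coloneqq\min\big\{r,\ |B_r(y_0)\cap\{\varphi=0\}|,\
|B_r(y_1)\cap\{\varphi=1\}|\big\}\in(0,\pi r^2].
\]
For $s\in[0,2r]$ define
$b^j_s(x)\coloneqq\min\{1,(s-|x-y_j|)^+/\epsilon\}$ and
\[
w_s\coloneqq
\begin{cases}
\max\{\psi,b^0_s\}&\text{if }\int_S\psi\dd x\le m,\\
\min\{\psi,1-b^1_s\}&\text{if }\int_S\psi\dd x>m.
\end{cases}
\]
This changes $\psi$ only in one of the discs $B_{2r}(y_j)$. Therefore
$w_s\in W^{1,2}_0(S;[0,1])$ and
$\|w_s-\varphi\|_1\le\kappa+4\pi r^2\le\delta$.

The energy densities of $b^0_s$ and $1-b^1_s$ are at most $C_F/\epsilon$. They
vanish a.e.\ outside the corresponding set $\{s-\epsilon<|x-y_j|<s\}$, whose area
is at most $4\pi r\epsilon$. At almost every point, the energy density of the
maximum or minimum of two functions equals that of one of them. Thus
$E_\epsilon(w_s)\le E_\epsilon(\psi)+4\pi C_Fr\le E_\epsilon(\psi)+\delta$.

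Finally, $s\mapsto\int_Sw_s\dd x$ is continuous and $w_0=\psi$. Since
$\epsilon\le r$, we have $b^j_{2r}=1$ on $B_r(y_j)$. So in the first and in the
second case, respectively,
\begin{align*}
\int_Sw_{2r}\dd x&\ge\int_S\max\{\varphi,b^0_{2r}\}\dd x-\kappa\ge m,\\
\int_Sw_{2r}\dd x&\le\int_S\min\{\varphi,1-b^1_{2r}\}\dd x+\kappa\le m.
\end{align*}
In either case some $w_s$ has integral $m$, and we take it as $\tilde\psi$.
\end{proof}

We can now prove the main result, which is \cite[Theorem 3.4]{DMW}.

\begin{theorem}\label{thm:main}
As $\epsilon\to0$, the functionals $\mathcal J_\epsilon$ $\Gamma$-converge to
$\mathcal J_0$ with respect to strong convergence in $L^1(S)$. That is, for every
$\varphi\in L^1(S)$:
\begin{itemize}
\item[(i)] if $\epsilon_k\to0$ and $\varphi_k\to\varphi$ in $L^1(S)$, then
$\mathcal J_0(\varphi)\le\liminf_k\mathcal J_{\epsilon_k}(\varphi_k)$;
\item[(ii)] there are $\varphi_\epsilon\to\varphi$ in $L^1(S)$ with
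$\limsup_{\epsilon\to0}\mathcal J_\epsilon(\varphi_\epsilon)
\le\mathcal J_0(\varphi)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The zero extension of any $w\in\Uad$ belongs to $W^{1,2}(\R^2)$, and $G$ is
of class $C^1$ with $G(0)=0$. The chain rule and Young's inequality give the
Modica--Mortola estimate
\begin{equation}\label{eq:MM}
P(G(w))=\int_S\sqrt{2F(w)}\,|\nabla w|\dd x\le E_\epsilon(w).
\end{equation}
We may assume that the lower limit in (i) is not $+\infty$ and, passing to a
subsequence, that it is a limit and that $\varphi_k\in\Uad$. Then $\varphi\in X$
and $\int_S\varphi\dd x=m$. By Lemma \ref{lem:cont},
$D_r(\varphi_k)\to D_r(\varphi)$, so the energies $E_{\epsilon_k}(\varphi_k)$ are
bounded. By dominated convergence,
\[
\int_SF(\varphi)\dd x=\lim_k\int_SF(\varphi_k)\dd x
\le\lim_k\epsilon_kE_{\epsilon_k}(\varphi_k)=0.
\]
Hence $\varphi\in\{0,1\}$ a.e., and $G(\varphi_k)\to G(\varphi)=c_0\varphi$ in
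$L^1(S)$. The lower semicontinuity of $P$ and \eqref{eq:MM} yield
$c_0P(\varphi)\le\liminf_kE_{\epsilon_k}(\varphi_k)<\infty$. So
$\varphi\in\mathcal U$, and (i) follows from \eqref{eq:J0}.

(ii) We may assume that $\varphi\in\mathcal U$. Fix $\delta\in(0,\frac13)$ and
take $\kappa$ from Lemma \ref{lem:mass}. By Lemma \ref{lem:smooth} there is
$f\in C_c^\infty(S)$ with
\[
\|f-\varphi\|_1\le\delta\kappa\quad\text{and}\quad
\|\nabla f\|_1\le P(\varphi)+\delta.
\]
For small $\epsilon$, let $\psi$ be the phase field that Lemma \ref{lem:average}
associates with $f$ and $\delta$. Since $\varphi$ takes only the values $0$ and
$1$, we have $\psi=\varphi$ wherever $|f-\varphi|\le\delta$. Therefore
\[
\|\psi-\varphi\|_1\le|\{|f-\varphi|>\delta\}|\le\kappa.
\]
Lemma \ref{lem:mass} now provides, for all $\epsilon$ below some threshold
$\epsilon(\delta)>0$, a function $\varphi_{\epsilon,\delta}\in\Uad$ with
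$\|\varphi_{\epsilon,\delta}-\varphi\|_1\le\delta$ and
\[
E_\epsilon(\varphi_{\epsilon,\delta})\le\frac{c_0+\delta}{1-3\delta}
\big(P(\varphi)+\delta+\delta|S|\big)+\delta.
\]
The right-hand side tends to $c_0P(\varphi)$ as $\delta\to0$. Choose
$\epsilon_k<\epsilon(1/k)$, $k\ge4$, strictly decreasing to zero, and set
$\varphi_\epsilon\coloneqq\varphi_{\epsilon,1/k}$ for
$\epsilon_{k+1}<\epsilon\le\epsilon_k$. Then $\varphi_\epsilon\to\varphi$ in $X$
and $\limsup_{\epsilon\to0}E_\epsilon(\varphi_\epsilon)\le c_0P(\varphi)$.
Together with Lemma \ref{lem:cont} and \eqref{eq:J0}, this proves (ii).
\end{proof}

\begin{remark}
The condition $\gamma>0$ is implicit in \cite{DMW}, and it is necessary. If
$\gamma\le0$ and $w\in\Uad$, then $\mathcal J_\epsilon(w)\le D_r(w)$ for all
$\epsilon$. On the other hand $\mathcal J_0(w)=+\infty$, because a function in
$W^{1,2}_0(S)$ with values in $\{0,1\}$ vanishes identically. So \textup{(i)}
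fails.
\end{remark}

The convergence of minimizers \cite[Corollary 3.5]{DMW} follows in the usual way.

\begin{corollary}\label{cor:min}
Let $\epsilon_k\to0$, and let $\varphi_k$ minimize $\mathcal J_{\epsilon_k}$.
Along a subsequence, $\varphi_k$ converges in $L^1(S)$ to a minimizer
$\varphi\in\mathcal U$ of $\mathcal J_0$, and
$\mathcal J_{\epsilon_k}(\varphi_k)\to\mathcal J_0(\varphi)$.
\end{corollary}

\begin{proof}
The class $\mathcal U$ contains the restriction to $S$ of the characteristic
function of a suitable half-plane. By minimality and Theorem \ref{thm:main}(ii),
\[
\limsup_k\mathcal J_{\epsilon_k}(\varphi_k)\le\inf\mathcal J_0<\infty.
\]
Lemma \ref{lem:cont} and \eqref{eq:MM} then show that $G(\varphi_k)$ is bounded
in $W^{1,1}(S)$. By Rellich's theorem, a subsequence converges a.e. As $G$ is a
homeomorphism of $[0,1]$ onto $[0,c_0]$, the corresponding $\varphi_k$ converge
a.e., and hence in $L^1(S)$, to some $\varphi$. Theorem \ref{thm:main}(i) gives
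$\mathcal J_0(\varphi)\le\liminf_k\mathcal J_{\epsilon_k}(\varphi_k)$, and both
assertions follow from the inequality displayed above.
\end{proof}

\section*{Conclusions}

We have proved the sharp interface limit of \cite{DMW} for all Lipschitz
cross-sections, with or without holes, for arbitrary weights of the three
rigidities, and for every continuous double well potential.

The simplification lies in the order of integration. The classical proof first
selects an interface and then integrates the energy across it, which requires
control of its geometry. With the phase fields \eqref{eq:ansatz} one integrates
first over the levels, at a fixed point of $S$, and selects a level afterwards.
Beyond the definition of the total variation, the only fact needed from the
theory of $BV$ functions is then the trace theorem, which already enters the
statement of the result.

\end{document}
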